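# EXACT LEARNING RATES UNDER OUTLIERS FOR REGULARIZED REGRESSION WITH CORRENTROPY AND CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the non-convex correntropy loss is more robust than convex losses in regularized kernel regression. An adversary replaces $k$ of $m$ observations. Under the usual conditions on covering numbers and regularization error, one error bound covers the correntropy, Tukey, Cauchy and Huber losses. For symmetric noise it shows that correntropy with a fixed scale is minimax optimal. For the Sobolev spaces $H^s([0,1]^d)$ we find the exact worst-case exponent of the learning rate for losses of power growth. Huber's loss is optimal, up to a factor $m^{o(1)}$, for all $k$ and all orders of the regularization error if and only if $s\le 3/2$. For splines of high order, a bounded number of outliers can hold convex losses to the rate $m^{-\varepsilon}$ while correntropy attains $m^{-1+\varepsilon}$. Under a lattice hardness hypothesis, there are kernels for which no polynomial-time algorithm matches the bounded losses.

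*Key words and phrases.* Maximum correntropy, robust loss, outliers, regularization error, covering number, Sobolev space.

## 1. Introduction

The aim of regression is to predict a response from an input, using finitely many examples. Let $X$ be a compact metric space, and let $\rho$ be an unknown probability measure on $Z=X\times[-1,1]$ with marginal $\rho_X$. From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ we wish to learn $f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $C_K=\sup_x\sqrt{K(x,x)}$. A loss $\psi$ defines the scheme

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Our statements apply to every global minimizer. The loss $l_\sigma(t)=\sigma^2(1-e^{-t^2/\sigma^2})$ gives regularized maximum correntropy regression (MCCR) [13]. It is chosen for its resistance to outliers, at the price of a non-convex problem. Li and Dai [17] analysed it under two standard conditions.

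**Definition 1.** Let $\mathcal N(B_1,\varepsilon)$ be the covering number of the unit ball of $\mathcal H_K$ in $C(X)$. The *capacity condition* is

$$\log\mathcal N(B_1,\varepsilon)\le C_q\varepsilon^{-q},\qquad\forall\varepsilon>0.\tag{1.2}$$

The *approximation condition*, with $0<\beta\le1$, is

$$D(\lambda):=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta,\qquad\forall\lambda>0.\tag{1.3}$$

The minimizer in (1.3) is denoted by $f_\lambda$.

**Theorem A** ([17]). *Assume (1.2) and (1.3), and let $\alpha>0$ be small. For suitable $\lambda$, and $\sigma$ at least a suitable power of $m$, regularized MCCR satisfies $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=O(m^{\alpha-\beta/(1+q)})$ with any fixed confidence.*

This theorem concerns a clean sample and treats $l_\sigma$ as a perturbation of the square. It therefore leaves open whether MCCR has the advantage under outliers that motivated it. Li and Dai also asked for a method that covers the Huber, Cauchy and Tukey losses. Sharper rates for robust losses on uncontaminated samples are given in [14, 15, 16, 26].

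There are reasons to doubt that non-convexity is needed. With a bounded kernel and fixed $\lambda$, Lipschitz convex losses already have bounded influence [10]. Huber's loss gives sharp rates when $f_\rho\in\mathcal H_K$ and only responses are corrupted [8]. Corrupted responses on regular designs are also treated by convex methods in [19, 27]. When whole observations are corrupted, the clean rate plus $k/m$ is attained by special procedures: median-of-means estimators for $f_\rho\in\mathcal H_K$ [9], and tree-based estimators for known $\rho_X$ [18]. We ask which losses attain it in the scheme (1.1), and how much the others lose.

**Definition 2.** A *$k$-contamination* of $\mathbf z$ is any $\mathbf z'\in Z^m$ that differs from $\mathbf z$ in at most $k$ positions.

**Definition 3.** A continuous even loss $\psi$ is *admissible* if it is nondecreasing on $[0,\infty)$, satisfies $0\le\psi(t)\le t^2$, and is $C^2$ on $[-3,3]$ with $1\le\psi''\le2$ there. It has *growth* $\gamma\in(0,2]$ if $\psi(t)\asymp t^\gamma$ for $t\ge1$. Its *bias* is

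$$b(x)=\int\psi'(y-f_\rho(x))\,d\rho(y|x).$$

For $\sigma\ge11$ the following losses are admissible.

- The square, Huber's loss with threshold $\sigma$, and the truncated square $\min\{t^2,\sigma^2\}$. For these $b=0$.
- The loss $l_\sigma$, the Cauchy loss $\sigma^2\log(1+t^2/\sigma^2)$, and Tukey's loss $\frac{\sigma^2}3\big(1-(1-t^2/\sigma^2)_+^3\big)$. For these $|\psi'(t)-2t|\le4|t|^3/\sigma^2$, so $|b|\le32\sigma^{-2}$.

If the noise $y-f_\rho(x)$ is symmetric given $x$, then $b=0$ for every admissible loss.

Write $\Pi f=\max\{-1,\min\{f,1\}\}$. This projection never increases the error. Put

$$a_0=m^{-2\beta/(2\beta+q)}.$$

**Theorem 1.** *Assume (1.2) with $0<q<2$ and (1.3). Let $\psi$ be admissible, $0<\lambda\le1$ and $0<\delta<1$. With confidence $1-\delta$, every $k$-contamination $\mathbf z'$ satisfies*

$$\|\Pi f_{\mathbf z',\lambda}-f_\rho\|_\rho^2\le C\Big\{\lambda^\beta+\frac{\lambda^{-q/2}}m+\|b\|_\rho^2+(1+\Psi)\frac{k+\log(2/\delta)}m\Big\},$$

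*where $\Psi=\psi\big(1+C_K\sqrt{C_\beta}\,\lambda^{(\beta-1)/2}\big)$ and $C$ depends only on $q,C_q,C_\beta$.*

With $\lambda=m^{-2/(2\beta+q)}$, MCCR thus has error $O(a_0+\sigma^{-4}+\sigma^2k/m)$ for $k\ge1$. The term $\sigma^{-4}$ is absent for symmetric noise.

Our main result concerns Sobolev kernels, which include the Matérn and spline kernels. Let $X=[0,1]^d$, and let $\mathcal H_K=H^s(X)$ with equivalent norms, where $s>d/2$. Then (1.2) holds with $q=d/s$ [2]. The risk of an algorithm $\mathcal A$ is

$$\mathcal R(\mathcal A)=\sup_\rho\ \mathbb E\sup_{\mathbf z'}\|\mathcal A(\mathbf z')-f_\rho\|_\rho^2 .$$

Here $\rho$ ranges over the distributions with symmetric noise that satisfy (1.3), and $\mathbf z'$ over the $k$-contaminations of $\mathbf z$. For $0<\gamma\le2$ put

$$k_\gamma=m^{\frac{q-\gamma(1-\beta)}{2\beta+q}},\qquad t_0=\Big(\frac k{k_\gamma}\Big)^{1/\gamma},\qquad\kappa=\frac1\beta+\frac2q,\qquad\mu=\frac1\gamma+\frac{1-\beta}{2\beta}.$$

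For $s\ge1+d/2$ let $(\theta,\nu)=(1,\,2s-d-2)$. For $3/2<s<1+d/2$ let $(\theta,\nu)=(\frac{2s-3}{d-1},\,0)$. Define $\Lambda_\gamma=1$ if $s\le3/2$ or $k\le k_\gamma$, and otherwise

$$\Lambda_\gamma=\min\Big\{t_0^{\frac{2s-3}{\kappa+\mu(2s-3)}},\ \big(k^\theta t_0^\nu\big)^{\frac1{\kappa+\mu\nu}}\Big\}.$$

Let $\mathcal C$ be the class of even convex losses with $\psi(0)=0$ that are differentiable on $(0,\infty)$ and have a positive nonincreasing weight $\psi'(t)/t$. It contains the Huber, log-cosh and $|t|^p$ losses, $1\le p\le2$, at all scales.

**Theorem 2.** *Let $\lceil s\rceil^d\le k\le m$ and $\eta>0$. The following hold with constants independent of $m$ and $k$.*

*(i) $\inf_{\mathcal A}\mathcal R(\mathcal A)\asymp a_0+k/m$. Projected MCCR with $\sigma=11$ and $\lambda=m^{-2/(2\beta+q)}$ attains this rate.*

*(ii) For every admissible loss of growth $\gamma$,*

$$\Lambda_\gamma a_0+\frac km\ \lesssim\ \inf_{\lambda>0}\mathcal R(\Pi f_{\cdot,\lambda})\ \lesssim\ m^\eta\Big(\Lambda_\gamma a_0+\frac km\Big).$$

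*(iii) The lower bound with $\gamma=1$ holds for every algorithm that selects $\psi\in\mathcal C$ and $\lambda>0$ from the data in any manner and returns $\Pi f_{\mathbf z',\lambda}$.*

The table gives the largest $e$ for which the clean rate $a_0m^{o(1)}$ survives $m^{e/(2\beta+q)}$ outliers. A nonpositive entry means that no positive power of $m$ is tolerated.

| Loss | $s\le3/2$ | $s>3/2$ |
|---|---|---|
| Correntropy, Tukey, Cauchy | $q$ | $q$ |
| Huber, or the best loss in $\mathcal C$ | $q$ | $q-(1-\beta)$ |
| Least squares | $q$ | $q-2(1-\beta)$ |

Substituting $d=\gamma=1$ gives an explicit case.

**Corollary 1.** *For $d=1$ and $s>3/2$, the best risk attainable with losses in $\mathcal C$ is, up to a factor $m^{o(1)}$,*

$$m^{-\frac{2s\beta}{2s\beta+1}}+\frac km+\Big(\frac{k^{2s-3}}{m^{4s-3}}\Big)^{\frac{2\beta}{(2s-1)(3\beta+1)}}.$$

*The risk of MCCR is of the order of the first two terms.*

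For cubic splines ($s=2$) and $\beta<1/2$, two outliers already spoil the rate of every loss in $\mathcal C$. Moreover, the third term is always at least $m^{-4\beta}$. Taking $\beta=\varepsilon/4$, $s$ large and $k=\lceil s\rceil$ gives the separation $m^{-\varepsilon}$ against $m^{-1+\varepsilon}$.

For splines, MCCR can be computed accurately enough in polynomial time (Remark 2). Our last result, which is conditional, shows that this cannot be expected for all kernels.

**Hypothesis (H).** Let $G\sim N(0,I_n)$ and $\zeta=\sqrt n\langle G,v\rangle+N(0,n^{-2})\bmod1$, where $v$ is an unknown unit vector. There is $c>0$ with the following property. No randomized algorithm running in time $2^{cn}$ distinguishes, with probability $2/3$ for all large $n$, independent copies of $(G,\zeta)$ from pairs in which $\zeta$ is uniform and independent of $G$.

This is exponential hardness of continuous learning with errors, to which worst-case lattice problems reduce [6]. We count operations on real numbers.

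**Theorem 3.** *Let $0<\beta<1$, $0<q<2$ and $k=\lceil ma_0\rceil$, and assume (H). There is a kernel satisfying (1.2) with the following property. For every algorithm that trains and predicts in polynomial time, there is $\eta>0$ such that, for infinitely many $m$, its expected error under $k$-contamination is at least $m^\eta a_0$ for some $\rho$ satisfying (1.3).*

By Theorem 1, the truncated square has error $O(a_0)$ in this setting.

**Remark 1.** Theorem 1 adapts the standard analysis of projected estimators [11, 22]. The weakness of convex losses at leverage points is classical in linear regression [20]. Quantitative versions appear in [1, 12] for classification and in [7] for linear regression. The number $3/2$ is the known limit for the boundedness of $f\mapsto|f|$ on $H^s$ [4]. To our knowledge, its role in robust learning and the exact rates in Theorem 2(ii) and (iii) are new.

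Section 2 proves Theorem 1. Section 3 proves the upper bounds in Theorem 2 by a cut-off method. Section 4 proves the lower bounds and Theorem 3, and Section 5 concludes.

## 2. Estimates for the error bounds

Throughout this section $\psi$ is admissible and $0<\lambda\le1$.

### 2.1. Error decomposition under contamination

Fix $f\in\mathcal H_K$. Call $g\in\mathcal H_K$ a *cut-off* of $f$ if $|g|\le|f|$ and $g=f$ on $\{|f|\le2\}$. Define

$$\xi(x,y)=\begin{cases}\psi(y-f(x))-\psi(y-f_\rho(x)),&|f(x)|\le2,\\ \psi(1+|f(x)|),&|f(x)|>2.\end{cases}$$

For $u\in\mathcal H_K$ put

$$h_u(x,y)=\psi(y-\Pi u(x))-\psi(y-f_\rho(x)),\qquad\Delta(u)=\tfrac18\|\Pi u-f_\rho\|_\rho^2+\lambda\|u\|_K^2.$$

The two sample errors are

$$S_1=\frac1m\sum_{i=1}^m\xi(z_i),\qquad S_2=\sup_{u\in\mathcal H_K}\Big\{\mathbb Eh_u-\frac1m\sum_{i=1}^mh_u(z_i)-\Delta(u)\Big\}.$$

Both depend only on the clean sample. The function $g$ in the next lemma may therefore depend on the outliers.

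**Lemma 1.** *Let $\mathbf z'$ be a $k$-contamination, with set of altered indices $O$. For every cut-off $g$ of $f$,*

$$\tfrac18\|\Pi f_{\mathbf z',\lambda}-f_\rho\|_\rho^2\le S_1+S_2+\|b\|_\rho^2+\frac{8k}m+\lambda\|g\|_K^2+\frac1m\sum_{i\in O}\psi(y_i'-g(x_i')).$$

*Proof.* Write $\hat f=f_{\mathbf z',\lambda}$. Projection does not increase the loss, and $\psi(y-g)-\psi(y-f_\rho)\le\xi$. Compare $\hat f$ with $g$ in (1.1), and drop the loss of $\hat f$ on $O$. This gives

$$\frac1m\sum_{i\notin O}h_{\hat f}(z_i)+\lambda\|\hat f\|_K^2\le\frac1m\sum_{i\notin O}\xi(z_i)+\lambda\|g\|_K^2+\frac1m\sum_{i\in O}\psi(y_i'-g(x_i')).$$

Since $h_{\hat f}\le4$ and $\xi\ge-4$, extending the first two sums to all $i$ costs at most $8k/m$.

With $e=\Pi u-f_\rho$, Taylor's formula gives $\mathbb E(h_u|x)\ge-be+e^2/2\ge e^2/4-b^2$. By the definition of $S_2$, the extended left side is therefore at least $\frac18\|\Pi\hat f-f_\rho\|_\rho^2-\|b\|_\rho^2-S_2$. ∎

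### 2.2. Bounding the sample errors

**Proposition 1.** *We have $\mathbb ES_1\le9\|f-f_\rho\|_\rho^2+\|b\|_\rho^2$. With confidence $1-\delta/2$,*

$$S_1\lesssim\|f-f_\rho\|_\rho^2+\|b\|_\rho^2+\big(1+\psi(1+\|f\|_\infty)\big)\frac{\log(2/\delta)}m.$$

*Proof.* Put $e=f-f_\rho$ and $M=\psi(1+\|f\|_\infty)$. Where $|f|\le2$, we have $\mathbb E(\xi|x)\le-be+e^2$ and $|\xi|\le\min\{9,6|e|\}$. Elsewhere $0\le\xi\le\min\{M,9e^2\}$. This gives the bound on the mean, as well as $|\xi|\le9+M$ and $\mathbb E\xi^2\le(36+9M)\|e\|_\rho^2$. Now apply Bernstein's inequality. ∎

**Proposition 2.** *For $v>0$, with confidence $1-2e^{-v}$ we have $S_2\lesssim(\lambda^{-q/2}+v)/m$. In particular, $\mathbb ES_2\lesssim\lambda^{-q/2}/m$.*

*Proof.* Put $N=\lambda^{-q/2}\ge1$ and $\mathcal G_r=\{h_u:\Delta(u)\le r\}$. Since $|\psi'|\le4$ on $[-2,2]$, the members of $\mathcal G_r$ satisfy $|h|\le4$ and $\mathbb Eh^2\le128r$. Also $\log\mathcal N(\mathcal G_r,\varepsilon)\lesssim(r/\lambda)^{q/2}\varepsilon^{-q}$.

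Uniform balls are brackets and $q<2$. Hence the bracketing integral $I=\int_0^{12\sqrt r}\sqrt{1+\log\mathcal N_{[\,]}}\,d\varepsilon$ is $O(\sqrt{rN})$. Let $V_r$ be the largest deviation of an empirical mean from its expectation over $\mathcal G_r$. By [25, Lemma 3.4.2],

$$\mathbb EV_r\lesssim\frac I{\sqrt m}+\frac{I^2}{rm}\lesssim\sqrt{\frac{rN}m}+\frac Nm.$$

Talagrand's inequality [5] gives $V_r\lesssim\mathbb EV_r+\sqrt{rv/m}+v/m$ with confidence $1-e^{-v}$. On this event $V_r\le r/2$, provided $r\ge C(N+v)/m$ with $C$ large.

Apply this with $r_j=2^jC(N+v)/m$ and with $v+j$ in place of $v$, for all $j\ge0$. Outside an event of probability $2e^{-v}$, the deviation of every $h_u$ is at most $\max\{r_0,\Delta(u)\}$. Thus $S_2\le r_0$. ∎

*Proof of Theorem 1.* Take $f=g=f_\lambda$. Then $\|f-f_\rho\|_\rho^2\le C_\beta\lambda^\beta$ and $\|f\|_\infty\le C_K\sqrt{C_\beta}\lambda^{(\beta-1)/2}$. Each summand over $O$ in Lemma 1 is at most $\Psi$. Propositions 1 and 2 finish the proof. ∎

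For a bounded loss the same proof, with $\Psi=\sup\psi$, allows arbitrary real responses at the outliers.

**Remark 2.** The proof also applies to any function that minimizes (1.1) to within $1/m$. Let $d=1$, let $s$ be an integer, and let $\|f\|_K^2=\sum_{j<s}f^{(j)}(0)^2+\int(f^{(s)})^2$. Take $\sigma$ and $\lambda$ as in Theorem 2(i).

The MCCR minimizer has norm at most $\lambda^{-1/2}$. Replace it by its Hermite interpolant of degree $2s-1$ on a uniform grid with $m^C$ cells, which does not increase the norm. Then round the values and derivatives at the nodes to multiples of $m^{-C'}$. For large $C$ and $C'$, the objective rises by at most $1/m$.

On these splines each node has polynomially many states, and each term of the objective involves at most two consecutive nodes. Dynamic programming therefore attains the optimal rate in polynomial time.

## 3. Improving the rate by a cut-off method

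A function that is bounded on the support of $\rho_X$ may be very large elsewhere. An unbounded loss pays heavily for an outlier placed there. We now find the cost in norm of removing the large values at $k$ given points.

Let $|u|_{s,Q}$ be the top-order Sobolev–Slobodeckij seminorm on $Q$, and write $|u|_s$ when $Q=\mathbb R^d$. We use standard properties of these spaces [24]. On a unit cube or ball, the $H^s$ norm is equivalent to $|u|_{s,Q}+p(u)$, for any continuous seminorm $p$ that is a norm on the polynomials of degree less than $s$. By scaling, a cube or ball $Q$ of size $\ell$ satisfies

$$\sup_Q|u|\lesssim\ell^{s-d/2}|u|_{s,Q}+\operatorname{avg}_Q|u|.\tag{3.1}$$

Likewise, if $\omega$ is supported in $B(z,r/3)$ and $|D^\alpha\omega|\lesssim r^{-|\alpha|}$, then

$$|\omega u|_s^2\lesssim|u|_{s,B(z,r/2)}^2+r^{d-2s}\sup_{B(z,r/2)}|u|^2.\tag{3.2}$$

Finally, $\sum_j|u|_{s,Q_j}^2\lesssim|u|_s^2$ when the sets $Q_j$ have bounded overlap, and $|\sum_ju_j|_s^2\lesssim\sum_j|u_j|_s^2$ when the supports have bounded overlap.

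### 3.1. Counting level crossings

The next proof uses Rolle's theorem and the variation of the derivative. This idea comes from the theory of composition operators [3].

**Lemma 2.** *Let $2\le r<\infty$, $\tau\ge s$ and $\tau>1+\frac d2-\frac{d-1}r$. Suppose $\|f\|_{H^s(\mathbb R^d)}\le t$. Consider $n$ disjoint axis-parallel cubes of side $\ell\le4$, on each of which $|f|\le4A$ and the oscillation of $f$ is at least $A$. Then*

$$n\lesssim\ell^{2s-d}(t/A)^2+\ell^{r+1-d-r(\tau-s)}(t/A)^r.$$

*Proof.* Obtain $u$ by restricting the Fourier transform of $f$ to the ball of radius $1/\ell$, and put $e=f-u$. Then

$$\|u\|_{H^\tau}\lesssim\ell^{s-\tau}t,\qquad\|e\|_{L^2}\lesssim\ell^st,\qquad|u|_s+|e|_s\lesssim t.$$

For a small constant $c$, discard the cubes with

$$\ell^{-d}\|e\|_{L^2(Q)}^2+\ell^{2s-d}\big(|e|_{s,Q}^2+|u|_{s,Q}^2\big)>c^2A^2.$$

Their number is $O(\ell^{2s-d}t^2/A^2)$.

On a remaining cube, (3.1) gives $|e|\le A/4$. So $|u|\le5A$ there, and $u$ oscillates by at least $A/2$. Applying (3.1) to $u-\operatorname{avg}_Qu$ yields $\operatorname{avg}_Q|u-\operatorname{avg}_Qu|\gtrsim A$.

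This average is at most the sum, over the coordinate directions, of the mean oscillation of $u$ on the segments that cross $Q$ in that direction. Each oscillation is at most $10A$. Hence, in some direction $i$, a fraction at least $c'$ of the segments have oscillation at least $c'A$. Assign $Q$ to one such direction and call these segments active.

Fix a line in direction $i$ that carries $n'$ active segments, and let $v=\partial_iu$ on it. On each active segment, $|v|\ge c'A/\ell$ somewhere. Divide the segments into consecutive groups of $p=\lfloor10/c'\rfloor+1$. On the convex hull of a complete group $u$ is not monotone, since otherwise it would vary by more than $10A$ between two points where $|u|\le5A$. So $v$ vanishes somewhere in that hull. Extend the hull of the last group to a half-line.

Choose $\alpha\in(1/r,1)$ with $\alpha-d/r<\tau-1-d/2$. Suppose an interval $I$ contains a zero of $v$ or has length at least one. Morrey's inequality then gives $\sup_I|v|\lesssim\|v\|_{W^{\alpha,r}(I)}$, uniformly in $I$. Summing $r$-th powers over the groups, we get

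$$n'(A/\ell)^r\lesssim\|v\|_{W^{\alpha,r}(\mathbb R)}^r.$$

Integrate over the lines and sum over $i$. By the Fubini property of $W^{\alpha,r}$ and the embedding $H^{\tau-1}\subset W^{\alpha,r}(\mathbb R^d)$, the number $n''$ of remaining cubes satisfies

$$n''\ell^{d-1}(A/\ell)^r\lesssim\|u\|_{H^\tau}^r\lesssim\ell^{-r(\tau-s)}t^r.\qquad∎$$

### 3.2. Cutting off at $k$ points

For $t\ge1$ define

$$F(t,k)=\begin{cases}1,&s\le3/2,\\ \min\{t^{2s-3},\,k^\theta t^\nu\},&s>3/2.\end{cases}$$

**Proposition 3.** *Let $L>0$, $t\ge2$ and $\|f\|_{H^s(\mathbb R^d)}\le Lt$. For any set $T$ of at most $k$ points there is $g$ such that $|g|\le|f|$, $g=f$ on $\{|f|\le L\}$, $|g|\le2L$ on $T$, and*

$$\|g\|_{H^s}^2\le C_\eta L^2t^{2+\eta}F(t,k)\qquad\text{for every }\eta>0.$$

*Proof.* We may assume that $L=1$ and that $|f|>2$ on $T$. Put $E=\{|f|\le1\}$ and $r_z=\min\{1,\operatorname{dist}(z,E)\}$. The function $z\mapsto r_z$ is 1-Lipschitz. Hölder continuity of $f$ gives $r_z\ge t^{-C}$ on $T$.

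*Step 1: construction.* Choose a maximal set $T_0\subset T$ for which the balls $B(z,r_z/20)$ are disjoint. By the Lipschitz property, the balls $B(z,r_z/4)$ with $z\in T_0$ cover $T$. The balls $B_z=B(z,r_z/2)$ avoid $E$. Those that meet have comparable radii, so they have bounded overlap.

Take scaled smooth bumps $0\le\varphi_z\le1$, equal to one on $B(z,r_z/4)$ and supported in $B(z,r_z/3)$. Set

$$g=f\prod_{z\in T_0}(1-\varphi_z).$$

All the pointwise requirements hold, and $\|g\|_{L^2}\le\|f\|_{L^2}$. After ordering $T_0$, we have $f-g=\sum_z\omega_zf$ with $\omega_z=\varphi_z\prod_{z'<z}(1-\varphi_{z'})$. Bounded overlap and (3.2) give

$$\|g\|_{H^s}^2\lesssim t^2+\sum_{z\in T_0}r_z^{d-2s}\sup_{B_z}|f|^2.\tag{3.3}$$

By (3.1), the terms with $r_z=1$ contribute $O(t^2)$.

*Step 2: grouping the other terms.* If $r_z<1$, choose a dyadic number $\ell\in[2r_z,4r_z)$. Let $Q_z$ be the closed cube of side $\ell$ centred at $z$. It contains $B_z$ and meets $E$. Choose a dyadic $A$ with $2A<\sup_{Q_z}|f|\le4A$. Then $1\le A\lesssim t$, and $f$ oscillates by at least $A$ on $Q_z$.

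There are $O(\log^2t)$ pairs $(\ell,A)$. Fix one, shared by $n\le k$ points. These points contribute at most a constant times

$$W=n\ell^{d-2s}A^2$$

to (3.3). They are $\ell/40$-separated, so their cubes split into boundedly many disjoint families. By Lemma 2, for each permitted pair $(r,\tau)$, either $W\lesssim t^2$ or

$$n\ell^{d-1-r}A^r\lesssim t^r\ell^{-r(\tau-s)}.\tag{3.4}$$

*Step 3: choice of exponents.* Let $\varepsilon>0$ be small, and recall that $\ell^{-\varepsilon}\le t^{C\varepsilon}$.

- If $s\le3/2$, take $r=2$ and $\tau=3/2+\varepsilon$. Then (3.4) gives $W\lesssim t^2\ell^{-2\varepsilon}$.
- If $s>3/2$, take $r=2s-1$ and $\tau=s$. This is permitted because $(2s-d)/2>(2s-d)/r$. Then (3.4) gives $W\lesssim t^{2s-1}A^{3-2s}\le t^2\,t^{2s-3}$.
- If $3/2<s<1+d/2$, we may also take $r=2(d-1)/(d+2-2s)$ and $\tau=s+\varepsilon$. Raising (3.4) to the power $2/r=1-\theta$ gives $W\lesssim k^\theta t^2\ell^{-2\varepsilon}$.
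- If $s\ge1+d/2$, Hölder continuity gives $A\lesssim t\ell^{1-\varepsilon}$, so $\ell\gtrsim At^{-1-C\varepsilon}$. Directly, $W\lesssim kA^{-\nu}t^{2s-d+C'\varepsilon}\le kt^{2+\nu+C'\varepsilon}$.

In every case $W\lesssim t^{2+\eta/2}F(t,k)$ for small $\varepsilon$. Summing over the pairs $(\ell,A)$ completes the proof. ∎

### 3.3. The upper bounds

For $a>0$ put

$$R(a)=a^{-\frac{1-\beta}{2\beta}},\qquad t(a)=R(a)\Big(\frac k{am}\Big)^{1/\gamma}=t_0\Big(\frac{a_0}a\Big)^\mu.$$

Direct calculation gives

$$a(am)^{2/q}=R(a)^2(a/a_0)^\kappa.\tag{3.5}$$

The two numbers in the definition of $\Lambda_\gamma$ solve $\Lambda^\kappa=(t_0\Lambda^{-\mu})^{2s-3}$ and $\Lambda^\kappa=k^\theta(t_0\Lambda^{-\mu})^\nu$, respectively. Therefore, when $s>3/2$ and $k>k_\gamma$,

$$t(\Lambda_\gamma a_0)\ge1,\qquad F\big(t(\Lambda_\gamma a_0),k\big)=\Lambda_\gamma^\kappa.\tag{3.6}$$

Since $t(1)\le1$, we always have $\Lambda_\gamma a_0\le1$.

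*Proof of the upper bounds in Theorem 2.* The bound in (i) follows from Theorem 1 by integrating over $\delta$.

For (ii), take

$$a=\max\{\Lambda_\gamma a_0,k/m\},\qquad\lambda=(am)^{-2/q},\qquad L=2(am/k)^{1/\gamma}\ge2.$$

Let $f=f_{\lambda_0}$ with $\lambda_0=a^{1/\beta}$. Then $\|f-f_\rho\|_\rho^2\lesssim a$ and $\|f\|_K\lesssim R(a)=Lt(a)/2$.

If $t(a)\le1$, set $g=f$. Otherwise extend $f$ to $\mathbb R^d$ and apply Proposition 3 to the inputs of the outliers, with $t$ a constant multiple of $t(a)$. In this case $F(t(a),k)\le(a/a_0)^\kappa$. This is trivial for $s\le3/2$, and it follows from (3.6) and monotonicity for $s>3/2$.

Either way, $g$ is a cut-off of $f$ and $|g|\lesssim L$ at the outliers. Since $t(a)\le m^{1/q}$, formula (3.5) gives $\lambda\|g\|_K^2\lesssim m^\eta a$, after renaming $\eta$. The last term of Lemma 1 is $O(kL^\gamma/m)=O(a)$. Finally $b=0$, and Propositions 1 and 2 give $\mathbb E(S_1+S_2)\lesssim a$. ∎

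## 4. Lower bounds

In Sections 4.1 and 4.2 we use one elementary fact. On a regular grid of $N$ points, values of size at most $v$ can be interpolated by disjoint smooth bumps of width $\asymp N^{-1/d}$. Their sum $g$ satisfies

$$\|g\|_K^2\lesssim v^2N^{2/q}.\tag{4.1}$$

### 4.1. Arbitrary algorithms

**Lemma 3.** *Every algorithm has $\mathcal R(\mathcal A)\gtrsim a_0+k/m$.*

*Proof.* Let $\rho_X$ be uniform on a grid of $N\asymp ma_0$ points, and let $f_\rho=\pm c\sqrt{a_0}$ at each point. Add independent symmetric noise supported in $[-\frac12,\frac12]$, with finite Fisher information. By (4.1),

$$D(\lambda)\lesssim c^2a_0\min\{1,\lambda N^{2/q}\}\lesssim c^2\lambda^\beta.$$

Changing one sign changes the law of the sample by $O(c^2)$ in squared Hellinger distance. For small $c$, Assouad's lemma gives a risk $\gtrsim a_0$.

Next put mass $k/(4m)$ at a point $(x^1,\pm c)$ and the remaining mass at $(x^0,0)$. Condition (1.3) holds for small $c$. With probability at least $3/4$, the adversary can replace every observation at $x^1$ by $(x^0,0)$. The two signs then give the same data, so the risk is $\gtrsim k/m$. ∎

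### 4.2. Losses of power growth

For $B\ge1$, let $\mathcal L(\gamma,B)$ consist of the continuous even losses, nondecreasing on $[0,\infty)$, that satisfy $\psi(0)=0$ and

$$-v\le\psi(1-v)-\psi(1)\le-v+Bv^2\quad(|v|\le1),\qquad\psi(v)\ge|v|^\gamma/B\quad(|v|\ge1).\tag{4.2}$$

Taking $v=1$ shows that $\psi(1)\le1$.

**Proposition 4.** *Let $k\ge n_0:=\lceil s\rceil^d$. Suppose $a_*:=\Lambda_\gamma a_0\ge C_0\max\{a_0,k/m\}$ for a large constant $C_0$. There are a distribution $\rho$ with symmetric noise satisfying (1.3), and a fixed replacement of the first $k$ observations, with the following property. With probability at least $1/288$, simultaneously for all $\psi\in\mathcal L(\gamma,B)$ and all $\lambda>0$,*

$$\|\Pi f_{\mathbf z',\lambda}-f_\rho\|_\rho^2\gtrsim a_*.$$

The distribution has two parts. One is pure noise, and rules out small $\lambda$. The other requires a steep slope, which a function of small norm cannot reconcile with the outliers.

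*Proof. Step 1: parameters.* Since $\Lambda_\gamma>1$, we have $s>3/2$, and (3.6) applies. Put $u=t(a_*)$ if $s\ge1+d/2$, and $u=\min\{t(a_*),k^{1/(d-1)}\}$ otherwise. Let $J=\lfloor\min\{k/n_0,u^{d-1}\}\rfloor\ge1$. Then

$$Ju^{2s-d-2}\gtrsim F(t(a_*),k)=(a_*/a_0)^\kappa.\tag{4.3}$$

Fix a small $\varepsilon>0$. The implied constants below do not depend on it. Let $N$ be the largest $d$-th power not exceeding $\varepsilon a_*m$, and put $a=N/m$. If $C_0$ is large in terms of $\varepsilon$, then $k\le N\le m/2$ and $2^{-d}\varepsilon a_*\le a\le\varepsilon a_*$. Set

$$w=\frac1{2u},\qquad h=\frac{C_1}{R(a)},\qquad c_0=\frac1{1152B},\qquad p=\frac{c_0a}{1152},$$

where $C_1$ is a large constant. We have

$$u/R(a)\le u/t(a)\le\varepsilon^\mu,\tag{4.4}$$

so $h\le w$ for small $\varepsilon$.

*Step 2: the distribution and the outliers.* Write a point of $X$ as $(x_1,\bar x)$. Choose $J$ non-overlapping cubes $Q_j=[0,w]\times\bar Q_j$ of side $w$ in $X$. For $d=1$ this is the single interval $[0,w]$. Define $\rho$ as follows.

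- With probability $1-p$, the input is uniform on a grid $x^1,\dots,x^N$ in $\{x_1\ge3/4\}$, and $y=\pm1$ is a fair sign.
- With probability $p$, $\bar x$ is uniform on $\bigcup_j\bar Q_j$, $x_1$ is uniform on $\{0,h\}$, and $y=x_1/h$.

The noise is symmetric. Let $\phi$ be smooth, with $\phi(x_1)=x_1$ for $x_1\le1/2$ and $\phi(x_1)=0$ for $x_1\ge3/4$. Then $f_\rho=\phi/h$ on the support of $\rho_X$. Testing $D(\lambda)$ with $0$ and with $\phi/h$ gives

$$D(\lambda)\le\min\{a,C\lambda h^{-2}\}\le a^{1-\beta}(C\lambda h^{-2})^\beta=(C/C_1^2)^\beta\lambda^\beta.$$

So (1.3) holds for large $C_1$.

In each $Q_j$ take an equally spaced tensor grid of $n_0$ points. Spread the $k$ outliers as evenly as possible over these $n_0J$ points, all with response $0$. Each point is used at least $k/(2n_0J)$ times.

*Step 3: a good event.* Let $Y_j$ be the sum of the unaltered responses at $x^j$. Its variance $V$ lies in $[m/(4N),m/N]$, and $\mathbb EY_j^4\le3V^2+V\le7V^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\sqrt{m/N}/6$. Also $\mathbb E(\sum_j|Y_j|)^2\le Nm$.

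By the Paley–Zygmund and Markov inequalities, with probability at least $1/144-2/576=1/288$ we have

$$\sum_j|Y_j|\ge\frac{m\sqrt a}{12},\qquad\sum_jY_j^2\le576m,$$

and at most $576pm$ observations come from the second part of $\rho$. We work on this event.

*Step 4: a small error forces a small norm.* Let $\Phi$ be the objective in (1.1) for $\mathbf z'$. Choose $g$ as in (4.1), vanishing on $\{x_1\le1/2\}$, with $g(x^j)=\sqrt a\,\operatorname{sign}(Y_j)/(24B)$. By (4.2),

$$\Phi(g)-\Phi(0)\le C\lambda aN^{2/q}-2c_0a.$$

Let $\hat f$ be a minimizer. Suppose, for a contradiction, that $\|\Pi\hat f-f_\rho\|_\rho^2\le c_1a$ for a small constant $c_1$. Then $\sum_j\Pi\hat f(x^j)^2\le2c_1aN$. By monotonicity of $\psi$ and (4.2), the grid contributes at least

$$-\frac1m\sum_jY_j\,\Pi\hat f(x^j)\ge-24\sqrt{2c_1}\,a\ge-\frac{c_0a}2$$

to $\Phi(\hat f)-\Phi(0)$. The second part of $\rho$ contributes at least $-576p=-c_0a/2$. Hence

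$$\lambda\|\hat f\|_K^2+\frac1m\sum_{i\le k}\psi(\hat f(x_i'))-c_0a\ \le\ \Phi(\hat f)-\Phi(0)\ \le\ \min\{0,\ C\lambda aN^{2/q}-2c_0a\}.$$

The second entry of the minimum forces $\lambda\gtrsim N^{-2/q}$. The first then gives

$$\|\hat f\|_K^2\lesssim aN^{2/q},\qquad\sum_{i\le k}\psi(\hat f(x_i'))\le am.\tag{4.5}$$

*Step 5: the slope cannot be fitted.* Apply Markov's inequality over the $J$ cubes three times: to the two bounds in (4.5), and to the assumed error. Each time discard at most a quarter of the cubes. For small $c_1$, a remaining cube $Q=[0,w]\times\bar Q$, with outlier grid $T$, satisfies

$$|\hat f|_{s,Q}^2\lesssim\frac{aN^{2/q}}J,\qquad\max_T|\hat f|\lesssim\Big(\frac{am}k\Big)^{1/\gamma},$$

$$\operatorname{avg}_{\bar Q}\big[\Pi\hat f(0,\bar x)^2+(1-\Pi\hat f(h,\bar x))^2\big]\le\tfrac18.$$

The last inequality implies $\operatorname{avg}_{\bar Q}|\hat f(h,\bar x)-\hat f(0,\bar x)|\ge1/2$.

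Because $s>3/2$, the $H^s$ norm on the unit cube bounds the $L^2$ traces of $\partial_1f$ on the sections $\{x_1=\text{const}\}$, uniformly in the section. Also, a polynomial of degree less than $s$ is determined by its values on $T$. Integrating $\partial_1\hat f$ from $0$ to $h$ and scaling, we obtain

$$\frac12\lesssim\frac hw\Big(w^{s-d/2}|\hat f|_{s,Q}+\max_T|\hat f|\Big)\lesssim\Big(\frac{(a/a_0)^\kappa}{Ju^{2s-d-2}}\Big)^{1/2}+\frac u{t(a)}\lesssim\varepsilon^{\kappa/2}+\varepsilon^\mu.$$

Here we used (3.5), (4.3) and (4.4). For small $\varepsilon$ this is impossible. So the error exceeds $c_1a\ge c_12^{-d}\varepsilon a_*$. ∎

*Proof of the lower bounds in Theorem 2.* Lemma 3 proves (i). It also proves (ii) and (iii) when $\Lambda_\gamma a_0<C_0\max\{a_0,k/m\}$. In the remaining case we use Proposition 4.

Dividing $\psi$ and $\lambda$ by $\psi'(1)$ does not change the minimizers. After this normalization, an admissible loss of growth $\gamma$ lies in some $\mathcal L(\gamma,B)$.

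For a normalized $\psi\in\mathcal C$, the derivative $\psi'(t)$ lies between $1$ and $t$ for every $t>0$. Integrating shows that $\psi\in\mathcal L(1,2)$. Proposition 4 holds simultaneously over this class and over $\lambda$, so it covers every selection rule. ∎

**Remark 3.** The lower bound with $\gamma=1$ also holds for every fixed even convex loss with $\psi(0)=0$, with a constant depending on $\psi$. If $\psi=0$ on $[0,1]$, the scheme returns $0$. Otherwise choose $A\in(0,1)$ at which $\psi$ has a second-order expansion with $\psi'(A)>0$. Then $\psi(A\,\cdot)/(A\psi'(A))$ lies in some $\mathcal L(1,B)$, and it suffices to multiply the responses in the construction by $A$.

### 4.3. Polynomial-time algorithms

The reduction combines the cosine labels of [21] with the polynomial lifting used for halfspaces in [23].

*Proof of Theorem 3. Step 1: the kernel.* For $1\le\ell\le n$, let $X_{n,\ell}$ be a copy of the unit ball of $\mathbb R^n$, and put $M_{n,\ell}=\binom{n+\ell}\ell$. Let $X$ be the disjoint union of these blocks, compactified by one point $*$. Within a block set

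$$K(x,x')=\frac{(n^4M_{n,\ell})^{-4/q}}{\ell+1}\sum_{j=0}^\ell\langle x,x'\rangle^j,$$

and set $K=0$ for all other pairs. This is a Mercer kernel.

On $X_{n,\ell}$, the functions in $B_1$ lie in a space of dimension $M_{n,\ell}$ and are bounded by $(n^4M_{n,\ell})^{-2/q}$. The blocks where this bound exceeds $r\le1$ have total dimension at most $2r^{-q/2}$. So $\log\mathcal N(B_1,r)\lesssim r^{-q/2}\log(3/r)$, and (1.2) holds.

*Step 2: the data.* Suppose the learner runs in time $m^A$, with $A\ge1$. Take $m=\lfloor2^{cn/(2A)}\rfloor$. For a small $\varepsilon>0$ put

$$\ell=\lceil40\varepsilon n\rceil,\qquad a=a_0e^{\varepsilon^2n/2}/30\le\sqrt{a_0}.$$

From a pair $(G,\zeta)$, form a *block observation* $(x,y)$. Here $x=G/(2\sqrt n)\in X_{n,\ell}$, and $y\in\{\pm1\}$ has mean $\frac12\cos2\pi\zeta$. If $|x|>1$, use $(*,0)$ instead. Each training example is a block observation with probability $a$, and $(*,0)$ otherwise.

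When the hidden vector $v$ is present,

$$\mathbb E(y|x)=\tfrac12e^{-2\pi^2/n^2}\cos(4\pi n\langle x,v\rangle).$$

Let $P$ be the Taylor polynomial of degree $\ell$ of this function. Its error is at most $2^{-\ell}$ on $\{|\langle x,v\rangle|\le\varepsilon/2\}$. Define the clean law $\rho$ by giving $y$ the mean $P(x)$ on that set, and by sending the other block observations to $(*,0)$.

The training law and $\rho$ differ in total variation by at most $a(2e^{-\varepsilon^2n/2}+2^{-\ell})\le a_0/10$. Under a suitable coupling, the training sample is therefore a $k$-contamination of a clean sample with probability at least $0.9$.

For large $n$,

$$\|P\|_K\le\sqrt{\ell+1}\,(n^4M_{n,\ell})^{2/q}(4\pi en/\ell)^\ell\le e^{Cn\varepsilon\log(1/\varepsilon)}.$$

Hence $D(\lambda)\le a^{1-\beta}\|P\|_K^{2\beta}\lambda^\beta\le C_\beta\lambda^\beta$, if $\varepsilon$ is small and $n$ is large.

*Step 3: the test.* Suppose the learner's worst-case expected error is at most $a/10^4$ for all large $n$. With probability at least $0.8$, its projected output $f$ satisfies $\|f-f_\rho\|_\rho^2\le a/1000$. Since $\|f_\rho\|_\rho^2/a\to1/8$, a fresh block observation then has

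$$\mathbb E[yf(x)]\ge\tfrac18-1000^{-1/2}-o(1)>\tfrac1{20}.$$

When $\zeta$ is uniform and independent of $G$, this expectation is zero. A bounded number of fresh observations distinguishes the two cases, contradicting (H). So for infinitely many $n$ the error exceeds $a/10^4$, which is at least $m^\eta a_0$ for some $\eta>0$. ∎

## 5. Conclusion and future work

The tolerance of the scheme (1.1) to outliers is governed by the growth of the loss. For symmetric noise, correntropy with a fixed scale attains the optimal rate and the optimal tolerance together. Convex losses match it on Sobolev spaces of order at most $3/2$, where large values can be cut off at almost no cost in norm. Above that order their clean rate is multiplied by $\Lambda_1$, which can be almost as large as $m$.

These are worst-case statements over the designs allowed by (1.3), and our hard distributions are singular and depend on $m$. It remains to find the rates for a fixed design, and to remove the factor $m^\eta$ from Theorem 2. We also do not know whether MCCR with Sobolev kernels in dimension $d\ge2$ can be computed to the required accuracy in polynomial time.

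## References

[1] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *ICML*, 2012.

[2] M. S. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mat. Sb.*, 73 (1967), 331–355.

[3] G. Bourdaud, M. Lanza de Cristoforis and W. Sickel, Superposition operators and functions of bounded $p$-variation, *Rev. Mat. Iberoamericana*, 22 (2006), 455–487.

[4] G. Bourdaud and Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, *J. Funct. Anal.*, 97 (1991), 351–360. See also P. Oswald, *Comment. Math. Univ. Carolin.*, 33 (1992), 57–66.

[5] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math.*, 334 (2002), 495–500.

[6] J. Bruna, O. Regev, M. J. Song and Y. Tang, Continuous LWE, *STOC*, 2021.

[7] S. Chen, F. Koehler, A. Moitra and M. Yau, Online and distribution-free robustness: regression and contextual bandits with Huber contamination, *FOCS*, 2021.

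[8] G. Chinot, ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels, arXiv:1910.10923.

[9] G. Chinot, Robust learning and complexity dependent bounds for regularized problems, arXiv:1902.02238.

[10] A. Christmann and I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli*, 13 (2007), 799–819.

[11] F. Cucker and D. X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, 2007.

[12] A. Daniely, N. Linial and S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, *COLT*, 2014.

[13] Y. Feng, X. Huang, L. Shi, Y. Yang and J. A. K. Suykens, Learning with the maximum correntropy criterion induced losses for regression, *J. Mach. Learn. Res.*, 16 (2015), 993–1034.

[14] Y. Feng and Y. Ying, Learning with correntropy-induced losses for regression with mixture of symmetric stable noise, *Appl. Comput. Harmon. Anal.*, 48 (2020), 795–810.

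[15] Z. C. Guo, A. Christmann and L. Shi, Optimality of robust online learning, arXiv:2304.10060.

[16] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993.

[17] B. Li and Z. Dai, Error analysis on regularized regression based on the maximum correntropy criterion, *Math. Found. Comput.*, 3 (2020).

[18] Y. Li and M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744.

[19] P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali, Adversarial robustness of nonparametric regression, arXiv:2505.17356.

[20] P. J. Rousseeuw and A. M. Leroy, *Robust Regression and Outlier Detection*, Wiley, 1987.

[21] M. J. Song, I. Zadik and J. Bruna, On the cryptographic hardness of learning single periodic neurons, *NeurIPS*, 2021.

[22] I. Steinwart, D. Hush and C. Scovel, Optimal rates for regularized least squares regression, *COLT*, 2009.

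[23] S. Tiegel, Hardness of agnostically learning halfspaces from worst-case lattice problems, *COLT*, 2023.

[24] H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.

[25] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[26] H. Wen, A. Betken and W. Koolen, On the robustness of kernel ridge regression using the Cauchy loss function, arXiv:2503.20120.

[27] P. Zhao and Z. Wan, Robust nonparametric regression under poisoning attack, arXiv:2305.16771.
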